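# How Much Error Can Blockwise Soft Selection Accumulate? The Exact Worst Case for SPECS

Claude

*Autonomous unpublished manuscript*

## Abstract

SPECS (Cemri et al., 2025) builds a response block by block, keeping one of $n$ candidates by a softmax over process rewards. Its guarantee for the KL-regularized objective deteriorates linearly in the number of blocks. We ask how much error can really accumulate when the process reward model is exact and the outcome reward lies in $[0,R]$. For candidates drawn from the target model, we determine the worst-case KL divergence to the optimal policy, over all horizons, exactly for every beam width $n$ and inverse temperature $\beta$. It is finite and has a phase transition: with $\lambda=(e^{\beta R}-1)/n$, it is of order $\min\{\lambda^2,\sqrt\lambda\}$. At fixed $n\ge2$ it is asymptotic to $\frac{\sqrt{n-1}}{2n}e^{\beta R/2}$, whereas doing no search costs at most $\beta R$. Exact process feedback can therefore be exponentially worse than none. Exponential loss persists for a broad class of rules that see only advantages, while adding a constant to the exponentiated values is minimax optimal within $2.2$ nats. For SPECS with dynamic switching, we give matching upper and lower bounds in which only draft steps contribute a term that grows with length.

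## 1 Introduction

Reward-guided search improves a language model by sampling several continuations and keeping a promising one. SPECS (Cemri et al., 2025) does this with a softmax over the scores of a process reward model (PRM), and saves latency by switching from a target model to a draft model. Its aim is to sample the policy $\pi^\star_\beta$ that maximizes KL-regularized reward.

Cemri et al. analyze two regimes. With infinite block length, the algorithm selects once among complete responses. With finite block length, it selects $H$ times, guided by an idealized PRM, and they prove

$$D_{\rm KL}(\pi_{\rm SPECS}\|\pi^\star_\beta)\le\widetilde O\big(H\,C_{\rm block}^2\,e^{2\beta R}/n^{3/2}\big).\tag{1}$$

Here $C_{\rm block}$ measures the mismatch between the two models on one block. Cutting a response into more blocks changes neither the reward nor $\pi^\star_\beta$, and it gives the algorithm more feedback. Yet the factor $H$ grows. This leads to our question:

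> *At a fixed beam width, how much can it cost to select block by block with a perfect PRM, and how much of that cost is due to the draft model?*

Put $M=e^{\beta R}$ and $\lambda=(M-1)/n$. We prove the following.

1. **The exact worst case (Theorem 1).** When the target model generates the candidates, we give a formula for the supremum of the error over all models, rewards and horizons. Up to an explicit threshold on $\lambda$, search has exactly the effect of dividing $M-1$ by $n$. Beyond it, the extremal instances trap the search at an intermediate value, and the error grows like $\sqrt{M/n}$.
2. **The cause and a remedy (Theorems 2 and 3).** Other consistent rules based on advantages can be trapped too. A rule that uses the value itself, with an additive floor, is minimax optimal up to an additive constant.
3. **The cost of switching (Theorem 4).** For $n\ge40C_{\rm block}M$, the worst-case error of SPECS with $N\geq1$ draft steps has order $\big(C_{\rm block}^2(M-1)^2+(C_{\rm block}-1)^2N\big)/n^2$. In contrast to (1), the reward and the length do not multiply. A second bound is tight within a factor of two at every beam width.

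The table collects the results for candidates drawn from the target model. The function $\sigma(m)=\log m-\log\log m-1+o(1)$ is defined in (4).

| Method | Worst-case KL to $\pi^\star_\beta$ | At $\beta R=20$, $n=16$ |
|---|---|---|
| No search | $\sigma(M)$ | $16.0$ |
| Softmax, one block | $\le\log(1+\lambda)$ | $\le17.3$ |
| Softmax, any number of blocks | $\frac{\sqrt{(n-1)M}}{2n}+O(\log(2+\lambda))$ | $>2600$ |
| Floored softmax, any number of blocks ($\lambda\ge1$) | $\le\sigma(\lambda)+1.5$ | $\le14.9$ |
| Any selection rule ($\lambda\ge1$) | $\ge\sigma(\lambda)-\log2$ | $\ge12.6$ |

Appendix A discusses related work. Appendices B–D contain the proofs.

## 2 Soft selection with an idealized PRM

### 2.1 The algorithm

**Notation.** We fix the prompt and suppress it. Upper bounds extend to random prompts by averaging. A response consists of $H$ blocks from a finite set, padded if necessary. The target model is $p$ and the draft model is $q$, with the same support. The outcome reward $r$ takes values in $[0,R]$. Throughout,

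$$n\ge2,\qquad k=n-1,\qquad M=e^{\beta R}>1,\qquad\lambda=(M-1)/n.$$

The objective $\mathcal L_\beta(\pi)=\mathbb E_\pi r-\beta^{-1}D_{\rm KL}(\pi\|p)$ is maximized by $\pi^\star=\pi^\star_\beta\propto p\,e^{\beta r}$. The suboptimality of $\pi$ is $\beta^{-1}D_{\rm KL}(\pi\|\pi^\star)$ (Korbak et al., 2022).

**Definition 1 (Value and idealized PRM).** The *value* of a prefix is

$$h(y_{\le t})=\mathbb E_p[e^{\beta r(Y)}\mid y_{\le t}]\in[1,M].$$

The idealized PRM of Cemri et al. is the advantage $\beta^{-1}\log\big(h(y_{\le t})/h(y_{<t})\big)$. We write $h_t$ for the value after $t$ generated blocks.

At step $t$, SPECS draws $n$ independent blocks from a generator $\pi_{\rm gen}\in\{p,q\}$. It keeps one with probability proportional to

$$w(y_t)=\frac{p(y_t\mid y_{<t})}{\pi_{\rm gen}(y_t\mid y_{<t})}\cdot\frac{h(y_{\le t})}{h(y_{<t})}=\frac{\pi^\star(y_t\mid y_{<t})}{\pi_{\rm gen}(y_t\mid y_{<t})}.\tag{2}$$

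The generator starts as $p$. It changes permanently to $q$ once a candidate's process reward exceeds a threshold. We write $\pi_n$ for the output law when the switch is disabled.

We bound the *outcome* reward, so the advantages at each prefix lie in an interval of length $R$. If only the advantages were bounded, independent repetitions of one step would make the factor $H$ unavoidable.

### 2.2 How the search can be trapped

This subsection is informal motivation. Suppose the current value is about $L$, where $1\ll L\ll M/n$.

**Observation 1 (Rare breakthroughs are missed).** Suppose a rare block raises the value to $M$, while the common block lowers it slightly. The optimal policy boosts the rare block by a factor $M/L$, but selection can boost it by at most $n$. For each unit by which $\log h$ falls, the algorithm incurs about one nat of error. It reaches $M$ with probability only about $nL/M$.

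**Observation 2 (Rare mistakes are avoided).** Suppose a rare block lowers the value to $1$, while the common block raises it slightly. For each unit by which $\log h$ rises, the algorithm makes the mistake with probability only about $n/(kL)$.

An instance can alternate the two kinds of step. The search then stays near $L$ and accumulates about $\big(nL/M+n/(kL)\big)^{-1}$ nats. At $L=\sqrt{M/k}$ this equals $\sqrt{kM}/(2n)$. Without search, a mistake would soon end the process.

## 3 The worst case over all horizons

### 3.1 An exact formula

Let $\Psi_n(M)$ be the supremum of $D_{\rm KL}(\pi_n\|\pi^\star)$ over all horizons, block sets, target models and rewards in $[0,R]$.

**Theorem 1 (Exact worst case).** *For every $n\ge2$ and $M>1$,*

$$\Psi_n(M)=\Gamma-1-\log\Gamma,\qquad\Gamma=\max_{1\le L\le M}G(L),$$

*where*

$$G(L)=\frac{M+kL}{M+kL^2}\left[\frac{k(L-1)}n+\frac{M+kL}{M-1}\log\frac{M+kL}{1+kL}\right].\tag{3}$$

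*The supremum is approached with binary blocks and rewards in $\{0,R\}$.*

The maximizer $L$ is the level of the trap, and $L=1$ means that there is none. To describe the two phases, define

$$\sigma(m)=\max_{0\le\alpha\le1}\big\{\log(1+\alpha(m-1))-\alpha\log m\big\},\qquad m\ge1.\tag{4}$$

This is the logarithm of Specht's ratio (Specht, 1960). For $m>1$, the maximizer is $\alpha=\frac1{\log m}-\frac1{m-1}\le\frac12$, and $\sigma(m)=A-1-\log A$ with $A=\frac{m\log m}{m-1}$. Since $D_{\rm KL}(p\|\pi^\star)=\log\mathbb E_pe^{\beta r}-\beta\mathbb E_pr$, convexity shows that $\sigma(M)$ is the worst-case error without search.

**Corollary 1 (Phase transition).**

1. *We have $\Psi_n(M)\ge\sigma(1+\lambda)$, with equality if and only if*
$$\frac{\log(1+\lambda)}\lambda\ge\frac12\Big(1-\frac1n\Big)\Big(1-\frac1M\Big).$$
*In particular, equality holds for $\lambda\le5/2$, and $\Psi_n(M)\sim\lambda^2/8$ as $\lambda\to0$.*
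2. *Uniformly in $n$ and $M$,*
$$\Psi_n(M)=\frac{\sqrt{(n-1)M}}{2n}+O(\log(2+\lambda))\qquad\text{and}\qquad\Psi_n(M)=\Theta\big(\min\{\lambda^2,\sqrt\lambda\}\big).$$

The next result shows that a large error requires many blocks. For binary rewards, the loss relative to $p$ comes entirely from the KL penalty.

**Proposition 1.**

1. *If $H=1$, then $D_{\rm KL}(\pi_n\|\pi^\star)\le\log(1+\lambda)$.*
2. *Suppose $r\in\{0,R\}$. At every horizon, the odds of $r=R$ under $\pi_n$ are at least $\frac{nM}{M+n-1}$ times the odds under $p$. This factor is best possible.*

### 3.2 Other selection rules

An *advantage rule* is a fixed, possibly randomized, map from the $n$ weights (2) to an index. It is applied at every step and does not depend on $R$. In this subsection $\pi_{\rm gen}=p$.

**Theorem 2 (Advantage rules can be trapped).** *Fix an advantage rule, a finitely supported law $\mu$ on $(0,\infty)$ with mean one, and $\theta>0$. Suppose that, given $n$ independent weights from $\mu$, the selected weight satisfies $\mathbb Ew^{-\theta}<1$. Then the rule's worst-case KL divergence to $\pi^\star$ is $\Omega(M^{\theta/(1+\theta)})$ as $M\to\infty$. The constant depends on $n,\mu,\theta$.*

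Some such $\theta$ exists whenever the selected weight has $\mathbb E\log w>0$. This just says that, on one instance, the rule's output is closer in KL to $\pi^\star$ than to $p$.

Now suppose a family of rules converges to the tilted law as $n\to\infty$, for some nondegenerate $\mu$. Then any $\theta\in(0,1)$ works for large $n$, because $\mathbb E_\mu w^{1-\theta}<1$. So the exponent in the lower bound approaches $1/2$. This covers independent Metropolis–Hastings, although it improves on the softmax in every single step (Kurennoy et al., 2026).

Access to the value itself removes the problem.

**Theorem 3 (A floor is nearly minimax optimal).** *Let $\lambda\ge1$. Select each block with probability proportional to $h(y_{\le t})+\lambda-1$. At every horizon, the output law $\pi$ satisfies*

$$D_{\rm KL}(\pi\|\pi^\star)\le\sigma(\lambda)+1.5.$$

*Every procedure that keeps one of $n$ independent target samples per step has worst-case error at least $\sigma(\lambda)-\log2$.*

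### 3.3 The cost of dynamic switching

Following Cemri et al., let $C_{\rm seq}=\|p/q\|_\infty\|q/p\|_\infty$ for complete responses. Let $C_{\rm block}$ be the maximum over prefixes of the same product for next-block distributions.

**Theorem 4 (SPECS with switching).**

1. *For every $n\ge2$, the supremum over instances with $C_{\rm seq}\le C$ and over thresholds satisfies*
$$\Psi_n(CM)\le\sup D_{\rm KL}(\pi_{\rm SPECS}\|\pi^\star)\le\Psi_n(M)+\Psi_n(CM)\le2\Psi_n(CM).$$
2. *Suppose $C_{\rm block}\le C$ and $n\ge40CM$. Let the generator at each step be any function of the past, including discarded candidates, and let $N$ count the draft steps. Then*
$$D_{\rm KL}(\pi_{\rm SPECS}\|\pi^\star)\le400\,\frac{C^2(M-1)^2+(C-1)^2\,\mathbb EN}{n^2}.$$
*For every integer $N\ge1$, some instance and threshold give the reverse inequality with $1/512$ in place of $400$.*

## 4 Conclusion

With a bounded outcome reward and an exact PRM, soft selection from the target model accumulates a bounded total error, and Theorem 1 gives its worst case exactly. Only draft steps can make the error grow without limit in the length. For narrow beams the bounded error can still be exponential in $\beta R$, and a floor on the values removes this effect.

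These are worst-case results for an idealized PRM. We do not claim that trained models produce the extremal instances. The sharp dependence on $C_{\rm block}$ when $n<40C_{\rm block}M$ remains open.

## A Related work

**A single selection.** One step of SPECS is sampling-importance-resampling, whose $O(1/n)$ relative error is classical (Skare et al., 2003). Verdun et al. (2025) and Geuter et al. (2025) bound its KL divergence in the direction opposite to ours. For a Poisson beam width, Cemri et al. (2025) obtain the one-step order $e^{2\beta R}/n^2$ up to logarithms when $n\ge e^{\beta R}$. Block and Polyanskiy (2023), Shin et al. (2026) and Kurennoy et al. (2026) study better one-step rules.

**Repeated selection.** Blockwise selection by a value function appears in Mudgal et al. (2024) and Li et al. (2024). Summing one-step bounds, such as that of Beirami et al. (2025), gives a factor of the horizon. The particle filter guarantees of Zhu and Lu (2026) and Golowich et al. (2026) also grow with the horizon. Zhu et al. (2026) obtain bounds uniform in the time discretization for a different sampler for diffusions. Rejection sampling with exact values has no error, but it uses an unbounded number of candidates per step (see Madhow et al., 2026). We know of no earlier determination of the worst case at fixed beam width over all horizons.

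**Harm from search.** Rohatgi et al. (2025) and Dalal et al. (2026) study harm caused by errors in the verifier. In our examples the verifier is exact.

**Techniques.** The Laplace representation of the softmax is standard and is central to the analysis of Cemri et al. Our additional step is to lift $\pi^\star$ to the same auxiliary variable, which reduces every step to steps with one rare block. We then use the special-function method for sharp martingale inequalities (Burkholder, 1984). Martingales that drift toward an interior level and jump to the endpoints also arise in optimal information acquisition (Che and Mierendorff, 2019). The floor resembles a defensive mixture (Hesterberg, 1995), applied to the distribution being sampled instead of the proposal.

## B The exact worst case: Proof of Theorem 1

Let $\nu_t$ be the law of the $t$-th selected block given the algorithm's past, and put $K_t=D_{\rm KL}(\nu_t\|\pi^\star(\cdot\mid Y_{<t}))$. The chain rule and convexity give

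$$D_{\rm KL}(\pi\|\pi^\star)\le\sum_{t=1}^H\mathbb EK_t.\tag{5}$$

Equality holds when $\nu_t$ depends only on the prefix, as it does for $\pi_n$. We construct a nonnegative function $U$ of the value whose expected decrease pays for each $K_t$. We then show that this bound is attained in the limit.

### B.1 Warm-up: one block

Fix a prefix with value $h$. Let $\mu$ be the generator's next-block law, and let $X\in[1,M]$ be the value after the block. Write $\nu$ and $\nu^\star$ for the selected and optimal next-block laws, and set $K=D_{\rm KL}(\nu\|\nu^\star)$. By symmetry among the candidates,

$$\frac\nu{\nu^\star}=\rho(w),\qquad\rho(w)=\mathbb E\frac n{w+S},\tag{6}$$

where $S$ is a sum of $k$ independent weights, each of mean one. In the rest of Appendix B the generator is $p$, so $w=X/h$.

**Proof of Proposition 1(1).** The function $\rho(w)$ is decreasing, while $w\rho(w)$ is increasing and has $\mu$-mean one. Jensen's inequality and Chebyshev's association inequality give

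$$K\le\log\mathbb E_\mu[w\rho\cdot\rho]\le\log\mathbb E_\mu\rho=\log\mathbb E[1/\bar w],$$

where $\bar w$ is the average of $n$ weights. Since $\bar w\ge1/h$ and $\operatorname{Var}X\le h(M-h)$,

$$\mathbb E[1/\bar w]-1=\mathbb E\frac{(\bar w-1)^2}{\bar w}\le\frac{\operatorname{Var}X}{nh}\le\lambda.\qquad\square$$

### B.2 Reduction to rare blocks

For $x,X\in[1,M]$, define

$$z=\frac{X-x}{nx},\qquad\ell(x,X)=z-\log(1+z)\ge0,\qquad c(x,X)=\frac{(X-x)(X+kx)}{nX}.$$

**Lemma 1.** *The selected value $X$ can be coupled with a random $x\in[1,M]$ so that*

$$K\le\mathbb E\,\ell(x,X)\qquad\text{and}\qquad f(h)=\mathbb E\big[f(x)+c(x,X)f'(x)\big]\quad\text{for all }f\in C^1[1,M].$$

*Proof.* For $s\ge0$, let

$$\Phi(s)=\mathbb E_\mu e^{-sX},\qquad\mu_s=\mu e^{-sX}/\Phi(s).$$

Let $x(s)$ and $V(s)$ be the mean and variance of $X$ under $\mu_s$. Then $x(0)=h$, $\Phi'=-x\Phi$ and $x'=-V$. On pairs $(y,s)$, define the densities

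$$P=n\,\mu(y)Xe^{-sX}\Phi(s)^k,\qquad P^\star=\frac{\mu(y)X}h\,\big(X+kx(s)\big)\,e^{-sX}\Phi(s)^k.$$

The $y$-marginal of $P$ is $\nu$, by (6) and $A^{-1}=\int_0^\infty e^{-sA}ds$. The $y$-marginal of $P^\star$ is $\nu^\star$, because

$$(X+kx)e^{-sX}\Phi^k=-\frac d{ds}\big(e^{-sX}\Phi^k\big).$$

Draw $(y,s)$ from $P$ and put $x=x(s)$. Then $s$ has density $nx\Phi^n=-(\Phi^n)'$. Given $s$, the block has law $\mu_sX/x$. Hence

$$\mathbb E[c\mid s]=\frac{V}{nx}=\mathbb E[xz\mid s].\tag{7}$$

Integration by parts now gives

$$\mathbb E[cf'(x)]=\int_0^\infty\Phi^nf'(x)V\,ds=-\int_0^\infty\Phi^n\frac d{ds}f(x(s))\,ds=f(h)-\mathbb Ef(x).$$

This is the claimed identity. Taking $f=\log$ and using (7), we get $\mathbb E\log(h/x)=\mathbb Ez$. Finally, $P/P^\star=(h/x)/(1+z)$, so data processing yields

$$K\le D_{\rm KL}(P\|P^\star)=\mathbb E[z-\log(1+z)].\qquad\square$$

For $f\in C^2[1,M]$ and $\kappa\in\{0,1\}$, define

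$$Q_\kappa f(x,X)=\kappa\ell(x,X)+f(X)-f(x)-c(x,X)f'(x),$$

$$J_\kappa f(x,X)=(X+kx)f''(x)+2kf'(x)+\frac{\kappa X^2}{x^2(X+kx)}.$$

**Lemma 2.** *If $J_\kappa f\le0$ on $[1,M]^2$, then every step satisfies*

$$\kappa K+\mathbb E_\nu f(X)\le f(h).$$

*If $J_\kappa f(\cdot,X)$ vanishes between $x$ and $X$, then $Q_\kappa f(x,X)=0$.*

*Proof.* We have

$$\partial_x\ell=-\frac{X(X-x)}{nx^2(X+kx)},\qquad1+\partial_xc=\frac{2k(X-x)}{nX}.$$

It follows that

$$\partial_xQ_\kappa f=-\frac{X-x}{nX}J_\kappa f,\qquad Q_\kappa f(X,X)=0.$$

This proves the second claim. If $J_\kappa f\le0$, it also shows that $Q_\kappa f(\cdot,X)$ is maximized at $X$, so $Q_\kappa f\le0$. By Lemma 1, $\kappa K+\mathbb E_\nu f(X)-f(h)\le\mathbb E\,Q_\kappa f(x,X)\le0$. $\square$

### B.3 Constructing the potential

For $X\in\{1,M\}$ and $g\in\mathbb R$, let

$$u_{X,g}(x)=\log\frac{nx}{X+kx}+g\,\frac{X-x}{X+kx}.$$

Differentiation gives

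$$x\,u_{X,g}'(x)=\frac X{X+kx}\Big(1-\frac{g\,nx}{X+kx}\Big),\qquad\big((X+kx)u_{X,g}\big)''=-\frac{X^2}{x^2(X+kx)}.\tag{8}$$

The second identity says that $J_1u_{X,g}(\cdot,X)=0$. Since $u_{X,g}(X)=0$, Lemma 2 gives

$$u_{X,g}(x)=\ell(x,X)-c(x,X)\,u_{X,g}'(x).\tag{9}$$

We will join two of these functions at a maximizer of $G$. Define the strictly decreasing function

$$T(x)=\frac{k(M-1)}{2nM}\cdot\frac{M+kx}{1+kx}.$$

**Lemma 3.** *Let $L$ maximize $G$ on $[1,M]$. If $G(1)\ge T(1)$, then $L=1$. Otherwise $1<L<M$ and $\Gamma=T(L)>G(1)$.*

*Proof.* For variable $L$, write $a=M+kL$, $b=1+kL$ and $D=M+kL^2$. Let $W$ be the bracket in (3), so that $G=aW/D$. Then

$$W'=\frac kn+\frac k{M-1}\log\frac ab-\frac kb,$$

and therefore

$$aW'=k\Big[W+\frac{M+k}n-\frac ab\Big]=k\Big[W+\frac{k(M-1)(L-1)}{nb}\Big].$$

Also $W-LG=-GM(L-1)/a$. Substituting into $DG'=kW+aW'-2kLG$ gives

$$G'(L)=\frac{2kM(L-1)}{aD}\big(T(L)-G(L)\big).$$

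Dropping the logarithmic term in (3) shows that $G(M)\ge2T(M)$. Thus $G'(M)<0$, and $M$ is not a maximizer.

An interior maximizer satisfies $G(L)=T(L)<T(1)$, which is impossible if $G(1)\ge T(1)$. If $G(1)<T(1)$, then $G$ increases strictly just to the right of $1$, so the maximizer is interior. $\square$

Fix such an $L$. By (8), there is a unique $g$ with $u_{1,g}'(L)=u_{M,\Gamma}'(L)$. Define

$$U=u_{1,g}\ \text{ on }[1,L),\qquad U=u_{M,\Gamma}\ \text{ on }[L,M].$$

**Lemma 4.** *The function $U$ is $C^2$ and nonnegative, vanishes at $1$ and $M$, and satisfies $J_1U\le0$ on $[1,M]^2$. Its maximum is $\Gamma-1-\log\Gamma$, attained in $(1,M)$.*

*Proof.* **The pieces agree at $L$.** With $a,b,D$ as above, (3) and (8) give

$$u_{M,\Gamma}'(L)=\frac MD\Big(\frac1L-\frac n{M-1}\log\frac ab\Big).$$

Moreover,

$$\ell(L,M)-\ell(L,1)=\frac{M-1}{nL}-\log\frac ab,\qquad c(L,M)-c(L,1)=\frac{(M-1)D}{nM}.$$

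The common derivative at $L$ is the quotient of these two differences. By (9), $u_{1,g}(L)=u_{M,\Gamma}(L)$. Thus $U$ is $C^1$ and $U(1)=U(M)=0$, including when $L=1$.

**The differential inequality.** Put $v=xU'(x)$ and $\omega_X=X/(X+kx)$. On either piece,

$$\frac{x^2}{X+kx}J_1U(x,X)=x^2U''+2v(1-\omega_X)+\omega_X^2.\tag{10}$$

This is convex in $\omega_X\in[\omega_1,\omega_M]$, so it suffices to check $X=1$ and $X=M$. The value of (10) at $X=1$ minus its value at $X=M$ is $(\omega_M-\omega_1)\,d(x)$, where

$$d=2v-\omega_1-\omega_M.$$

On $[L,M]$, expression (10) vanishes at $X=M$. By (8) and Lemma 3,

$$d(x)=\frac{2nMx}{(M+kx)^2}\big(T(x)-\Gamma\big)\le0.$$

So (10) is nonpositive at $X=1$ as well.

If $L>1$, the last display gives $d(L)=0$. On $[1,L]$, expression (10) vanishes at $X=1$, and

$$d(x)=-\frac x{(1+kx)^2}\Big[k(M-1)\frac{1+kx}{M+kx}+2ng\Big].$$

The bracket is increasing and vanishes at $L$. Hence $d\ge0$ on this piece, and (10) is nonpositive at $X=M$. Since $d(L)=0$, formula (10) also shows that the one-sided second derivatives agree at $L$.

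**The range of $U$.** The proof of Lemma 2 gives $Q_1U\le0$. Thus $U(x)\ge\ell(x,X)-c(x,X)U'(x)$ for $X\in\{1,M\}$. For $1<x<M$ we have $c(x,1)<0<c(x,M)$, and both values of $\ell$ are positive. One of the two inequalities therefore gives $U(x)>0$.

If $L>1$, then $d\ge0$ implies $U'>0$ on $[1,L]$. In either case the maximum is attained at a critical point of $u_{M,\Gamma}$. There $\frac{nx}{M+kx}=\frac1\Gamma$ by (8), and so $\frac{M-x}{M+kx}=1-\frac1\Gamma$. The value of $U$ at this point is $\Gamma-1-\log\Gamma$. $\square$

### B.4 Proof of Theorem 1

**Upper bound.** By (5) and Lemmas 2 and 4,

$$D_{\rm KL}(\pi_n\|\pi^\star)\le U(h_0)-\mathbb EU(h_H)\le\Gamma-1-\log\Gamma.$$

**Lower bound.** Any $[1,M]$-valued martingale on a finite tree defines an instance. Take $p$ to be its transition law and set $r=\beta^{-1}\log h_H$.

Consider the following step from value $x$, with $X\in\{1,M\}$. With probability $\varepsilon$, a rare block moves the value to $X$, where it remains. Otherwise the value becomes

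$$x'=\frac{x-\varepsilon X}{1-\varepsilon}=x-\varepsilon(X-x)+O(\varepsilon^2).$$

We use this step only when $x'\in[1,M]$. Error terms are uniform in $x$ for fixed $n$ and $M$.

Put $\varrho=nX/(X+kx)$. The rare block is selected with probability $\varepsilon\varrho+O(\varepsilon^2)$, and by (6) this probability is at least $\varepsilon/M$. Under $\pi^\star$ it has probability $\varepsilon X/x=\varepsilon\varrho(1+z)$. Hence $K=\varepsilon\varrho\,\ell+O(\varepsilon^2)$. Since $X-x=\varrho c$, every fixed $f\in C^2$ satisfies

$$\kappa K+\mathbb E_\nu f(\text{next value})-f(x)=\varepsilon\varrho\,Q_\kappa f(x,X)+O(\varepsilon^2).\tag{11}$$

Start from any $h_0\in(1,M)$. Use $X=M$ when $x\ge L$, and $X=1$ when $x<L$. By Lemma 2, $Q_1U(x,X)=0$ at each such step. The expected number of steps up to the first selected rare block is at most $M/\varepsilon$. Summing (11) over any number $j$ of steps gives

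$$\sum_{t\le j}\mathbb EK_t=U(h_0)-\mathbb EU(h_j)+O(\varepsilon).\tag{12}$$

Suppose $L=1$. For large $H$, choose $\varepsilon$ with $(1-\varepsilon)^H=(M-h_0)/(M-1)$. Since $M-x'=(M-x)/(1-\varepsilon)$, the path of common blocks reaches $1$ exactly at step $H$. Thus $h_H\in\{1,M\}$ and $U(h_H)=0$.

Suppose $L>1$. Common blocks move the value toward $L$. The value stays within $O(\varepsilon)$ of the interval between $h_0$ and $L$, so the steps are valid for small $\varepsilon$. After $j=\lceil\varepsilon^{-2}\rceil$ steps,

$$\mathbb EU(h_j)\le(1-\varepsilon/M)^j\max U\to0.$$

Append one martingale step that sends any remaining value to $\{1,M\}$. This adds a nonnegative term to (5).

In both cases, (12) and the upper bound show that the error tends to $U(h_0)$ as $\varepsilon\to0$. Choosing $h_0$ to maximize $U$ completes the proof. $\square$

### B.5 Proofs of Corollary 1 and Proposition 1(2)

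**Proof of Corollary 1.** We have

$$G(1)=\frac{(1+\lambda)\log(1+\lambda)}\lambda>1,\qquad T(1)=\frac{1+\lambda}2\Big(1-\frac1n\Big)\Big(1-\frac1M\Big).$$

Since $A-1-\log A$ is strictly increasing for $A>1$, Lemma 3 gives the inequality and its equality case. The function $\log(1+\lambda)/\lambda$ is decreasing and exceeds $1/2$ at $5/2$. Finally, $G(1)=1+\lambda/2+O(\lambda^2)$. This proves part 1.

For part 2, let $B=\sqrt{kM}/(2n)$. The first term of $G(L)$ is at most

$$\frac kn\cdot\frac{ML+kL^2}{M+kL^2}\le B+1.$$

Put $\zeta=(M-1)/(1+kL)\le\lambda$. The second term is at most $(1+1/\zeta)\log(1+\zeta)\le1+\log(1+\lambda)$.

If $M\ge k$, taking $L=\sqrt{M/k}$ gives $\Gamma\ge B-\frac12$. If $M<k$, this holds because $B<\frac12$. Therefore

$$B-\tfrac12\le\Gamma\le B+2+\log(1+\lambda).$$

Since $\Gamma>1$ and $B\le\sqrt{1+\lambda}$, we obtain $\Psi_n(M)=B+O(\log(2+\lambda))$. For $\lambda\ge5/2$, we have $B=\Theta(\sqrt\lambda)$ and $\Psi_n(M)\ge\sigma(7/2)>0$. Together with part 1, this gives the stated order. $\square$

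**Lemma 5.** *Under $\pi_n$, the process $1/(M+kh_t)$ is a supermartingale.*

*Proof.* For $f(x)=1/(M+kx)$, we have $J_0f(x,X)=-2k^2(M-X)/(M+kx)^3\le0$. Apply Lemma 2. $\square$

**Proof of Proposition 1(2).** The function $F(x)=(M-x)/(M+kx)$ is an increasing affine function of $1/(M+kx)$, and $F(M)=0$. Let $\alpha=p(r=R)$, so that $h_0=1+\alpha(M-1)$. Lemma 5 gives

$$\pi_n(r=0)\le\frac{F(h_0)}{F(1)}=\frac{(1-\alpha)(M+k)}{(1-\alpha)(M+k)+\alpha nM}.$$

This is the bound on the odds. For sharpness, use the construction of Appendix B.4 with $X=M$ at every step, ending in $\{1,M\}$. Since $J_0F(\cdot,M)=0$, equation (11) gives $\mathbb EF(h_H)\to F(h_0)$. $\square$

## C Other selection rules: Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Let $\mu$ be supported in $[a,b]$, where $0<a\le1\le b$. Put $L=M^{1/(1+\theta)}$, and take $M$ so large that $L\ge2/a$ and $nbL/M\le1/4$. Define a martingale starting at $L$ as follows.

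- If $1/a\le h<L$, multiply $h$ by a draw from $\mu$.
- If $L\le h\le bL$, perform a *trial*: move to $M$ with probability $\varepsilon=\frac{h/2}{M-h/2}$, and otherwise to $h/2$.
- If $h<1/a$ or $h=M$, stay there.

All values lie in $[1,M]$. In a trial, $\pi^\star$ moves to $M$ with probability $\varepsilon M/h\ge1/2$. The rule does so with probability at most $n\varepsilon\le nbL/M\le1/4$. By Pinsker's inequality, each trial contributes at least $1/8$ to (5), which is an equality here.

After a trial that does not reach $M$, the value is at least $L/2$. While the value lies in $[1/a,L)$, each selected step multiplies the conditional mean of $h^{-\theta}$ by a fixed factor below one. The value therefore leaves this interval almost surely. By optional stopping, it exits at the bottom with probability at most $(2/(aL))^\theta$.

Each trial is thus followed by another with conditional probability at least $1-\delta$, where

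$$\delta=nbL/M+(2/(aL))^\theta=O(M^{-\theta/(1+\theta)}).$$

The expected number of trials is at least $1/\delta$. Letting $H\to\infty$ shows that the worst-case error is at least $1/(8\delta)$. $\square$

### C.2 Proof of Theorem 3

**Upper bound.** Put $\eta_t=(h_t-1)/\lambda\in[0,n]$. The floored rule is soft selection for the value $1+\eta_t$, which is a $p$-martingale in $[1,n+1]$. Let $\tilde\pi\propto p\,(1+\eta_H)$. Corollary 1, applied with $n+1$ in place of $M$, gives

$$D_{\rm KL}(\pi\|\tilde\pi)\le\sigma(2)<0.06.$$

Next,

$$\log\frac{\tilde\pi}{\pi^\star}=\varphi(\eta_H)-\varphi(\eta_0),\qquad\varphi(\eta)=\log\frac{\lambda(1+\eta)}{1+\lambda\eta}.$$

Concavity of the logarithm gives $\varphi(\eta)\le(\log\lambda)/(1+\eta)$. By Lemma 5, the process $2n/(2n+k\eta_t)$ is a supermartingale under $\pi$. Also,

$$\frac1{1+\eta}\le\frac{2n}{2n+k\eta}\le\frac1{1+\eta/4}.$$

With $u=\eta_0/4$, it follows that

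$$\mathbb E\varphi(\eta_H)-\varphi(\eta_0)\le\frac{\log\lambda}{1+u}+\log\frac{1+4\lambda u}{\lambda(1+4u)}\le\log4+\log\frac{1+\lambda u}{1+u}-\frac u{1+u}\log\lambda.$$

Taking $\alpha=u/(1+u)$ in (4) bounds the right side by $\log4+\sigma(\lambda)$. The claim follows because $0.06+\log4<1.5$.

**Lower bound.** The claim is trivial for $\lambda\le2$. Otherwise, let $\alpha\le1/2$ attain $\sigma(\lambda/2)$, and put $u=\alpha/(1-\alpha)\le1$. Take $H=1$ and a binary reward, with odds $o=\log(1+u)/n$ for $r=R$ under $p$.

Any selection has success odds at most $(1+o)^n-1\le u$. The odds under $\pi^\star$ are $Mo\ge\lambda u/2>u$. By monotonicity of the binary KL divergence, the error is at least the divergence between Bernoulli laws with odds $u$ and $\lambda u/2$. This divergence equals $\sigma(\lambda/2)$, which is at least $\sigma(\lambda)-\log2$ by (4). $\square$

## D Dynamic switching: Proof of Theorem 4

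### D.1 Sequence-level coverage

The generator of a step is determined before its candidates are drawn. Lemmas 2 and 4 therefore bound the expected sum of $K_t$ over the initial target steps by $U(h_0)\le\Psi_n(M)$.

After the switch, (2) is soft selection for the base model $q$ and the exponentiated reward $e^{\beta r}p/q$. Indeed, the value of this reward under $q$ is $h(y_{\le t})\,p(y_{\le t})/q(y_{\le t})$, and its optimal policy is again $\pi^\star$. After rescaling, the exponentiated reward lies in $[1,CM]$. Conditionally on the past at the switch, the remaining steps thus contribute at most $\Psi_n(CM)$. Now apply (5), and note that $\Psi_n$ is nondecreasing by definition.

For the lower bound, let $q$ be the model of a nearly extremal binary-reward instance for $\Psi_n(CM)$, with success set $A$. Put $r=R\,\mathbf 1_A$ and $p\propto q\,C^{\mathbf 1_A}$. Prepend a deterministic block, and take a threshold low enough to switch after it. Then $C_{\rm seq}\le C$ and $e^{\beta r}p/q\propto(CM)^{\mathbf 1_A}$, so SPECS reproduces the extremal instance. $\square$

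### D.2 Block-level coverage

**One step.** Condition on the past, and use the notation of (6). The weight lies in some interval $[a,b]$ with $a\le1\le b\le CMa$. The Chernoff bound gives $\Pr(S\le k/2)\le e^{-k/(8b)}\le(8b/k)^2$. Since $S\ge ka$ and $k\ge39CM$,

$$\mathbb ES^{-2}\le\frac1{k^2}\Big(4+\frac{64C^2M^2}{k^2}\Big)\le\frac5{n^2}.$$

By (6), $|\rho(w)-\rho(1)|\le5|w-1|/n$. Jensen's inequality also gives $\rho\ge n/(b+k)\ge1/2$.

Let $Z$ indicate a draft step, and put

$$\xi=p/\pi_{\rm gen},\qquad\Delta=\mathbb E_{\nu^\star}(X-h)^2,\qquad\chi=D_{\chi^2}(\nu\|\nu^\star)=\operatorname{Var}_{\nu^\star}\rho.$$

We have $w-1=\xi(X-h)/h+(\xi-1)$, where $h\ge1$, $\xi\le C$ and $|\xi-1|\le(C-1)Z$. Therefore

$$K\le\chi\le\frac{50}{n^2}\big(C^2\Delta+(C-1)^2Z\big).\tag{13}$$

**Summing the steps.** Note that $\mathbb E_{\nu^\star}X=\mathbb E_pX^2/h\ge h$. Cauchy–Schwarz then gives $\mathbb E_\nu(X-h)\ge-\sqrt{\chi\Delta}$. Using $\rho\ge1/2$,

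$$\begin{aligned}\mathbb E_\nu(X-1)^2-(h-1)^2&=\mathbb E_\nu(X-h)^2+2(h-1)\,\mathbb E_\nu(X-h)\\&\ge\frac\Delta2-2M\sqrt{\chi\Delta}\ \ge\ \frac\Delta4-4M^2\chi.\end{aligned}$$

Let $\Sigma=\sum_t\mathbb E\chi_t$, which is finite. Telescoping gives $\sum_t\mathbb E\Delta_t\le4(M-1)^2+16M^2\Sigma$. Substituting into (13),

$$\Sigma\le\frac{200C^2(M-1)^2+50(C-1)^2\,\mathbb EN}{n^2}+\frac{800C^2M^2}{n^2}\,\Sigma.$$

The last coefficient is at most $1/2$. Rearranging and applying (5) proves the upper bound.

**Lower bound.** Consider a binary step with generator probabilities proportional to $(m,1)$ and $\nu^\star=(\frac12,\frac12)$, where $1\le m\le n$. The weights are $w_-=\frac{m+1}{2m}$ and $w_+=\frac{m+1}2$. By (6) and Jensen's inequality,

$$\|\nu-\nu^\star\|_1=\frac{\rho(w_-)-\rho(w_+)}2\ge\frac{n(w_+-w_-)}{2(w_++k)^2}\ge\frac{m-1}{16n}.$$

Pinsker's inequality gives $K\ge(m-1)^2/(512n^2)$.

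Start with a deterministic block and switch after it. Then use $N$ independent binary blocks:

- The first $N-1$ have $p\propto(1,1)$ and $q\propto(C,1)$, and do not affect the reward. Here $m=C$.
- The last has $p\propto(M,1)$ and $q\propto(CM,1)$, with rewards $(0,R)$. Here $m=CM$.

This instance has $C_{\rm block}\le C$, and (5) is an equality. Since $CM-1=C(M-1)+(C-1)$, the error is at least

$$\frac{(CM-1)^2+(N-1)(C-1)^2}{512n^2}\ge\frac{C^2(M-1)^2+N(C-1)^2}{512n^2}.\qquad\square$$
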